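# Linear Speedup under a Byzantine Flood: Algorithms and a Planted-Biclique Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameter server that computes trusted validation gradients can survive any number of anonymous Byzantine workers. We ask when it can also train $m$ times faster with $m$ honest workers than alone. We study smooth non-convex problems in the noise-dominated regime, with fresh, unbiased, sub-Gaussian gradients whose noise has effective rank $r$. The server and $m\le r$ honest workers compute at the same speed, and the honest messages are hidden among $N$ messages per time step.

Up to logarithmic factors, linear speedup is attainable in polynomial time if $m\le\sqrt r$ or $N\le r$. Assuming the bipartite planted clique conjecture, and for polynomially related parameters, these exponents are sharp. If both conditions fail by a power of $r$, then every polynomial-time protocol loses a power of $r$, whatever programs the server and workers run. The obstacle is computational: with a factor $N^{O(1+m^2/r)}$ more arithmetic, the server attains linear speedup for every $N$.

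## 1 Introduction

Zeno++ (Xie et al., 2020) considers a demanding setting for distributed Stochastic Gradient Descent (SGD). Workers are anonymous, the Byzantine ones may outnumber the honest ones by any factor, and they may flood the server with messages. The server defends itself by computing a noisy validation gradient and testing each message against it.

Such a server always has a safe alternative, which is to ignore the workers and train alone. Xie et al. call this baseline *Server-only* and show experimentally that Zeno++ beats it. Their theorems do not explain the gain: the bounds count only accepted updates and do not improve with the number of honest workers. We ask when the full gain of distributed training, a speedup linear in that number, survives the flood.

There are three difficulties:

- **The validator is weak.** Under linear speedup, the server computes only a $1/m$ share of the gradients. Its own estimate can be almost orthogonal to the true gradient.
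- **Each honest message is equally weak.** Only an average of many honest messages is informative, and the server does not know which ones to average.
- **Reputation is unavailable.** A worker that has proved useful can be impersonated at once.

Let $r$ be the effective rank of the gradient noise, $m\le r$ the number of honest workers, and $N$ the total number of messages per time step. We assume fresh, unbiased, sub-Gaussian gradients, equal speeds for the server and the honest workers, and a target gradient norm no larger than the per-direction noise level. Speedups are relative to Server-only and ignore logarithmic factors, including factors of $\log N$. Our contributions are:

- We give two polynomial-time algorithms. One has speedup $\min\{m,\sqrt r\}$ for every $N$. The other has speedup $m\cdot\min\{1,r/N\}$.
- We give an algorithm with speedup $m$ for every $N$. Its arithmetic cost is $N^{O(1+m^2/r)}$ times a polynomial.
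- Assuming the bipartite planted clique conjecture, we bound the speedup of every polynomial-time protocol by $r^{o(1)}\max\{\sqrt r,\,m\sqrt{r/N}\}$. This holds for polynomially related parameters with $m=r^\alpha$, $N=r^\beta$ and $\alpha<1<\beta$.

Together these results locate the boundary of efficient linear speedup at
$$\min\{m^2,N\}\approx r .$$
For $N\ge m^2$ and $m$ close to $r$, they give a nearly quadratic gap: the data allow a speedup close to $r$, while polynomial time allows about $\sqrt r$.

## 2 Related Work

Trusted data are used to score workers in Zeno (Xie et al., 2019), Zeno++, ByGARS (Regatti et al., 2020), FLTrust (Cao et al., 2021) and Grad-BANT (Shestakov et al., 2026). The bounds for Zeno++ and Grad-BANT contain the squared Euclidean error of the trusted gradient. Making that error small takes as many samples as a Server-only step. Asynchronous methods without trusted data (Damaskinos et al., 2018; Dahan and Levy, 2024; Otsuka et al., 2026) address a Byzantine minority.

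The closest algorithms come from semi-verified learning, introduced by Charikar et al. (2017). Building on the spectral filter of Diakonikolas et al. (2021), Liu et al. (2023) use trusted data only inside a low-dimensional subspace. In our notation, with $K=N/m$, dimension $r$, worker batch $n$ and server batch $n_s$, their squared error under additive contamination is
$$O\Big(\sigma^2\Big(\frac K{n_s}+\frac{K(1+r/m)}n\Big)\Big).$$
Our results differ in three ways:

- **Dependence on the flood.** Their bound gives linear speedup only for bounded $K$. We replace the product $K\cdot r/m$ by the sum $K+r/m$, and our other two algorithms depend only on $\log N$.
- **Interaction.** We request several fresh batches at the same model. Lower bounds for estimators that see a single set of messages do not apply to such protocols.
- **Scope of the lower bound.** Ours covers the whole training run and arbitrary worker programs.

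Statistical query and sum-of-squares lower bounds are known for list-decodable mean estimation (Diakonikolas et al., 2018; 2024). They concern one estimation problem without trusted samples.

We use several existing techniques. Recursive dimension halving is due to Lai et al. (2016). Our hard function adapts the chains of Carmon et al. (2020) and Arjevani et al. (2023). The reduction follows the approach of Berthet and Rigollet (2013), using the Gaussianization of Ma and Wu (2015) and the rotation and reflection-cloning ideas of Brennan et al. (2018). Enumerating subsets to trade computation for signal strength parallels Ding et al. (2024).

## 3 Model

We minimize $F:\mathbb R^d\to\mathbb R$, where $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. The goal is a point with $\|\nabla F(x)\|\le\varepsilon$.

**Definition 1 (Oracle).** A query at $x$ returns $\nabla F(x)+\xi$, where $\xi$ is drawn afresh and
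$$\mathbb E e^{\langle a,\xi\rangle}\le e^{a^\top\Sigma_xa/2}\ \text{ for all }a,\qquad \|\Sigma_x\|\le\sigma^2,\qquad \operatorname{tr}\Sigma_x\le r\sigma^2 .$$
We call the integer $r\ge2$ the effective rank. Isotropic noise has $r=d$.

**Definition 2 (Threat model).** In each time step, the server and each of $m$ honest workers make one oracle query. The server then holds at most $N$ sessions. In a session it exchanges messages with one worker.

Each honest worker gets one session. The adversary controls all other sessions and the order of all sessions. Sessions carry no identity. The adversary knows $F$ and the entire past, including the state of every machine, but cannot predict future randomness.

Slow workers and stale gradients are counted among the adversary's sessions. The only timing requirement is that $m$ honest workers keep pace with the server. Anonymity here includes the absence of secrets with which honest workers could authenticate themselves.

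A *protocol* consists of arbitrary randomized programs for the server and the honest workers, which know the parameters in Table 1 as well as $L,\Delta,\varepsilon$. It *succeeds in time $t$* if, for every instance and adversary, the server outputs an $\varepsilon$-stationary point within $t$ steps with probability at least $1-1/r$. It is *polynomial-time* if its operation count is polynomial in $d$, $N$ and $t$. As is customary, we ignore the discretization of real numbers.

Throughout, $\varepsilon\le\sigma$ and $\varepsilon^2\le L\Delta$. The letter $C$ denotes sufficiently large absolute constants.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $m$ | Number of honest workers |
| $N$ | Bound on the number of sessions per step, $N\ge m$ |
| $\sigma,\ r$ | Per-direction noise level, effective rank |
| $\mathcal T$ | $L\Delta\sigma^2/\varepsilon^4$ |
| $\ell$ | $C\ln(2NrL\Delta/\varepsilon^2)$ |
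| $\tilde O(\cdot)$ | Hides powers of $\ell$ |

Server-only SGD takes time $\tilde O(r\mathcal T)$ (Ghadimi and Lan, 2013). We define the *speedup* of a protocol with time $t$ to be $r\mathcal T/t$. *Linear speedup* means $t=\tilde O(r\mathcal T/m)$.

## 4 Methodology

Our three algorithms share an outer loop and differ in how they find a descent direction. All rely on one observation: a batch too small to estimate the gradient can still test vectors, subspaces or lists that were fixed before it was drawn.

We use two primitives at the current model $x$:

- $\mathrm{Collect}(n)$: the server announces $x$. Each honest worker averages $n$ fresh gradients at $x$ and pushes the average when it is ready. The server stores the at most $N$ vectors pushed in that step. This takes $n+1$ steps.
- $\mathrm{Trusted}(n)$: the server averages $n$ fresh gradients of its own at $x$.

> **Algorithm 1: Outer loop.** Start at $x=0$ and repeat at most $\lfloor128L\Delta/\varepsilon^2\rfloor+1$ times:
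> 1. Run a direction finder, obtaining a list of at most $N$ unit vectors.
> 2. Let $v=\mathrm{Trusted}(\lceil C\ell\sigma^2/\varepsilon^2\rceil)$, and let $z$ maximize $\langle v,z\rangle$ over the list.
> 3. If the list is empty or $\langle v,z\rangle<3\varepsilon/16$, output $x$ and stop. Otherwise set $x\leftarrow x-\frac{\varepsilon}{8L}z$.

### 4.1 Hull

After its normalization step, the test of Zeno++ has the form $\langle v,g\rangle\ge\theta\|g\|$. We keep this test and change how the accepted messages are used.

> **Algorithm 2: $\mathrm{Hull}(\mathcal G,v)$.** The inputs are a collection $\mathcal G$ and a validator $v$ of batch size $n_s$.
> 1. Keep every nonzero $g\in\mathcal G$ with $\langle v,g\rangle\ge\theta\|g\|$, where $\theta=12\sigma\sqrt{\ell/n_s}$. If none is kept, return nothing.
> 2. Let $w$ be the minimum-norm point of the convex hull of the vectors $g/\langle v,g\rangle$, over all kept $g$.
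> 3. Return $w/\|w\|$.

Every point of this hull has a large inner product with the true gradient. The honest messages put a short vector in the hull, and Byzantine messages can only enlarge it. Step 2 is a convex quadratic program.

As a direction finder, Hull uses $\mathcal G=\mathrm{Collect}(n)$ followed by $v=\mathrm{Trusted}(n)$, with
$$n=\Big\lceil \frac{C\sigma^2}{\varepsilon^2}\Big(\frac{r+\ell}m+\sqrt{\ell(r+\ell)}\Big)\Big\rceil .$$

### 4.2 Halve

The second finder maintains a subspace that nearly contains the gradient. Fresh honest noise has little energy in a fixed small subspace, so the clipping radius can shrink along with the dimension.

> **Algorithm 3: Halve.** Let $K=N/m$ and $n=\lceil C\ell\,(\sigma^2/\varepsilon^2)(N+r+\ell)/m\rceil$.
> 1. Let $V$ be the span of $\mathrm{Collect}(n)$, and let $D$ be the least power of two with $D\ge N$.
> 2. While $D>400K+\ell$:
>    - Run $\mathrm{Collect}(n)$. Project each vector onto $V$ and clip it to norm $G=\varepsilon+3\sigma\sqrt{D/n}$.
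>    - Form $M=\frac1m\sum gg^\top$ from the resulting vectors.
>    - If $\dim V>D/2$, replace $V$ by the span of the top $D/2$ eigenvectors of $M$ on $V$.
>    - Set $D\leftarrow D/2$.
> 3. Return the normalized projection of $\mathrm{Trusted}(n)$ onto $V$, or nothing if it is zero.

### 4.3 Guess

When $m\gg\sqrt r$, the server's own batch is too weak for Hull at linear speedup. An average of about $m^2/r$ honest messages would be strong enough, so the third finder tries every subset of that size. The resulting list can be too long for the server to validate. We shorten it using successively smaller subsets of fresh messages.

> **Algorithm 4: Guess.** Let $n=\lceil C\ell^3(\sigma^2/\varepsilon^2)\,r/m\rceil$, and let $k$ be the largest power of two with $k\le\max\{1,m^2/r\}$.
> 1. Let $\mathcal G=\mathrm{Collect}(n)$.
> 2. Run $\mathrm{Collect}(n)$ again. For the mean $v$ of each $k$-subset, add $\mathrm{Hull}(\mathcal G,v)$, with $n_s=kn$, to a list $\mathcal L$.
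> 3. While $k>1$ and $\mathcal L$ is nonempty:
>    - Set $k\leftarrow k/2$ and run $\mathrm{Collect}(n)$.
>    - For the mean $v$ of each $k$-subset, mark one maximizer of $\langle v,z\rangle$ over $z\in\mathcal L$.
>    - Delete the unmarked elements of $\mathcal L$.
> 4. Return $\mathcal L$.

## 5 Theoretical Guarantees

### 5.1 Main Results

The first three theorems hold under Definitions 1 and 2. All proofs are in the appendix.

**Theorem 1.** Algorithm 1 with Hull is polynomial-time and succeeds in time $\tilde O\big(\mathcal T(r/m+\sqrt r)\big)$.

**Theorem 2.** Algorithm 1 with Halve is polynomial-time and succeeds in time $\tilde O\big(\mathcal T(r+N)/m\big)$.

**Theorem 3.** Let $m\le r$. Algorithm 1 with Guess succeeds in time $\tilde O(\mathcal Tr/m)$. Its operation count is $N^{O(1+m^2/r)}$ times a polynomial in $d$ and the number of steps.

**Remark 1.** With high probability, every update of Algorithm 1 decreases $F$, even if no honest message arrives. The honest workers are needed only to prevent a premature stop.

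The lower bounds are asymptotic in $r$ and use the following regime.

**Assumption 1 (Polynomial regime).** The ratios $L\Delta/\varepsilon^2\ge C$ and $\sigma/\varepsilon\ge1$ are polynomially bounded, efficiently computable functions of $r$.

We first confirm that linear speedup is the right target.

**Theorem 4.** Under Assumption 1, for large $r$ and $0\le m\le r$, every protocol needs time $\Omega(r\mathcal T/(m+1))$. This holds without Byzantine workers and without any limit on computation.

The main lower bound uses the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption 2 (Bipartite planted clique).** Let $R$ and $r$ be polynomially related, with $k_1=o(\sqrt R)$ and $k_2=o(\sqrt r)$. Under the null hypothesis, an $R\times r$ matrix has independent fair bits. Under the alternative, a uniformly random $k_1\times k_2$ submatrix is then set to all ones. No randomized polynomial-time test has both error probabilities tending to zero.

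**Theorem 5.** Suppose Assumptions 1 and 2 hold. Fix $0<\alpha<1<\beta$ and $\delta>0$, and let $m=\lceil r^\alpha\rceil$ and $N=\lceil r^\beta\rceil$. No polynomial-time protocol succeeds, for all large $r$, in time
$$r^{-\delta}\,\mathcal T\cdot\min\Big\{\sqrt r,\ \frac{\sqrt{rN}}m\Big\}.$$

**Remark 2.** Theorem 5 covers momentum, local steps, compression, pseudonyms and any other worker program. The hard instance has Gaussian noise and dimension $O(rL\Delta/\varepsilon^2)$. The attack is efficient and never inspects the server's state. It does copy the states of honest workers, which is where anonymity enters.

**Corollary 1 (Threshold for linear speedup).** Suppose Assumption 1 holds, and let $m=\lceil r^\alpha\rceil$ and $N=\lceil r^\beta\rceil$, with $0<\alpha<1$ and $\beta\ge\alpha$.

1. Without a limit on computation, linear speedup is attainable for all $\alpha,\beta$.
2. If $\alpha\le1/2$ or $\beta\le1$, it is attainable in polynomial time.
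3. If $\alpha>1/2$ and $\beta>1$, then under Assumption 2 it is not attainable in polynomial time. If also $\beta\ge2\alpha$, the optimal exponent of $r$ in the polynomial-time speedup is exactly $1/2$.

*Proof.* Part 1 is Theorem 3, and part 2 follows from Theorems 1 and 2. For part 3, the exponent $\min\{\frac12,\frac{1+\beta}2-\alpha\}$ in Theorem 5 exceeds $1-\alpha$. When $\beta\ge2\alpha$ it equals $\frac12$, which matches Theorem 1. ∎

**Remark 3.** For $1<\beta<2\alpha$ we rule out efficient linear speedup but do not determine the best exponent. We also do not prove that the arithmetic cost in Theorem 3 is optimal.

## 6 Conclusion

In our model, anonymous Byzantine workers cost only logarithmic factors in training time when computation is free. A polynomial-time server keeps linear speedup when $\min\{m^2,N\}\le r$. Under the bipartite planted clique conjecture, it loses linear speedup once this inequality fails by a power of $r$. The intermediate exponents in Remark 3, biased validation data and unequal machine speeds are not settled here.

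## References

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Berthet, Q. and Rigollet, P. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020. arXiv:2005.08099.

Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

Cao, X., Fang, M., Liu, J., and Gong, N. FLTrust: Byzantine-robust federated learning via trust bootstrapping. In *NDSS*, 2021.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. In *STOC*, 2017.

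Dahan, T. and Levy, K. Y. Weight for robustness: A comprehensive approach towards optimal fault-tolerant asynchronous ML. In *NeurIPS*, 2024.

Damaskinos, G., El Mhamdi, E. M., Guerraoui, R., Patra, R., and Taziki, M. Asynchronous Byzantine machine learning (the case of SGD). In *ICML*, 2018.

Diakonikolas, I., Kane, D., and Stewart, A. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In *STOC*, 2018.

Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J., and Tian, K. List-decodable mean estimation in nearly-PCA time. In *NeurIPS*, 2021.

Diakonikolas, I., Karmalkar, S., Pang, S., and Potechin, A. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426, 2024.

Ding, Y., Kunisky, D., Wein, A., and Bandeira, A. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 2024.

Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

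Hsu, D., Kakade, S., and Zhang, T. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

Lai, K., Rao, A., and Vempala, S. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

Liu, W., Huang, T., Zhang, P., Ke, Z., Min, M., and Zhao, P. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023.

Ma, Z. and Wu, Y. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

Otsuka, K., Meyer, M., Takezawa, Y., Yamada, M., and Koloskova, A. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.

Regatti, J., Chen, H., and Gupta, A. ByGARS: Byzantine SGD with arbitrary number of attackers. arXiv:2006.13421, 2020.

Shestakov, A., Aletov, V., and Beznosikov, A. On Johnson-Lindenstrauss transforms for Byzantine-robust optimization. arXiv:2610.27989, 2026.

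Xie, C., Koyejo, S., and Gupta, I. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. In *ICML*, 2019.

Xie, C., Koyejo, O., and Gupta, I. Zeno++: Robust fully asynchronous SGD. In *ICML*, 2020. arXiv:1903.07020.

# Appendix

## A Proofs

### A.1 Concentration and the outer loop

**Lemma 1.** Let $\xi$ be the error of an average of $n$ fresh gradients at $x$. Fix $t\ge1$, a vector $a$, and an orthogonal projection $P$ of rank at most $D$. Each of the following holds with probability at least $1-e^{-t}$:
$$\|P\xi\|\le2\sigma\sqrt{\frac{\min\{D,r\}+t}n},\qquad|\langle a,\xi\rangle|\le3\sigma\|a\|\sqrt{\frac tn}.$$

*Proof.* We use the inequality of Hsu et al. (2012). If $\mathbb Ee^{\langle a,Z\rangle}\le e^{a^\top\Gamma a/2}$ for all $a$, then with probability at least $1-e^{-t}$,
$$\|Z\|^2\le\operatorname{tr}\Gamma+2\sqrt{t\operatorname{tr}\Gamma^2}+2t\|\Gamma\|.$$
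Take $\Gamma=P\Sigma_xP/n$, which has norm at most $\sigma^2/n$ and trace at most $\min\{D,r\}\sigma^2/n$. The second bound follows from the case $D=1$. ∎

We always apply Lemma 1 conditionally on the history before the batch is drawn, with $t=\ell$ unless stated otherwise. The whole run uses $O(N\log(2N)L\Delta/\varepsilon^2)$ events, each failing with probability at most $e^{-\ell}$. All of them therefore hold with probability at least $1-1/r$, and we assume this through Section A.4.

Write $h=\nabla F(x)$. Within a collection, write $h+\xi_i$ for the honest messages and $\bar\xi=\frac1m\sum_i\xi_i$.

**Lemma 2.** Suppose that, whenever $\|h\|\ge\varepsilon$, the finder's list contains a vector $z$ with $\langle h,z\rangle\ge\varepsilon/4$. Then Algorithm 1 outputs an $\varepsilon$-stationary point.

*Proof.* The list is fixed before $v$ is drawn, so $|\langle v-h,z\rangle|\le\varepsilon/16$ for every listed $z$. Hence the algorithm does not stop when $\|h\|\ge\varepsilon$.

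Any accepted $z$ has $\langle h,z\rangle\ge\varepsilon/8$. By smoothness, the update decreases $F$ by at least
$$\frac{\varepsilon^2}{64L}-\frac L2\Big(\frac\varepsilon{8L}\Big)^2=\frac{\varepsilon^2}{128L}.$$
So there are at most $128L\Delta/\varepsilon^2$ updates. ∎

It remains to verify the hypothesis of Lemma 2 for each finder and to bound the duration of a round. We assume $\|h\|\ge\varepsilon$ when doing so.

### A.2 Proof of Theorem 1

**Lemma 3.** Let $\mathcal G=\mathrm{Collect}(n)$, and let $v$ be an average of $n_s$ gradients drawn afterwards. Suppose
$$\min\{n,n_s\}\ge\frac{C\ell\sigma^2}{\varepsilon^2},\qquad nm\ge\frac{C(r+\ell)\sigma^2}{\varepsilon^2},\qquad nn_s\ge\frac{C\ell(r+\ell)\sigma^4}{\varepsilon^4}.$$
Then $z=\mathrm{Hull}(\mathcal G,v)$ satisfies $\langle h,z\rangle\ge\|h\|/2$.

*Proof.* Lemma 1 gives $|\langle v-h,g\rangle|\le\theta\|g\|/4$ for every $g\in\mathcal G$. Each kept $g$ therefore has $\langle h,g\rangle\ge\frac34\langle v,g\rangle$. Thus every point of the hull has inner product at least $\frac34$ with $h$.

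Lemma 1 and the hypotheses also give
$$\theta\le\frac\varepsilon4,\qquad\theta\|\xi_i\|\le\frac{\varepsilon^2}4,\qquad|\langle h,\xi_i\rangle|\le\frac{\varepsilon\|h\|}8,\qquad\|\bar\xi\|\le\frac\varepsilon8 .$$
For an honest message $g_i=h+\xi_i$, it follows that $\theta\|g_i\|\le\|h\|^2/2$ and
$$\langle v,g_i\rangle\ge\tfrac78\|h\|^2-\tfrac14\theta\|g_i\|\ge\tfrac34\|h\|^2 .$$
So every honest message is kept. Choosing weights proportional to $\langle v,g_i\rangle$ shows that the hull contains $\sum_ig_i/\sum_i\langle v,g_i\rangle$. Therefore
$$\|w\|\le\frac{\|h+\bar\xi\|}{\frac34\|h\|^2}\le\frac3{2\|h\|},$$
and $\langle h,w\rangle/\|w\|\ge\|h\|/2$. ∎

The choice of $n=n_s$ in Section 4.1 satisfies these hypotheses. A round takes $O(n)$ steps, so Lemma 2 proves Theorem 1. ∎

### A.3 Proof of Theorem 2

The initial space contains $h+\bar\xi$, so its squared distance from $h$ is at most $4\sigma^2(r+\ell)/(nm)$.

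Consider one iteration, which replaces $V$ by $V'\subseteq V$. The space $V$ is fixed before the collection, $\dim V\le D$, and $D\ge\ell$. By Lemma 1, $\|P_V\xi_i\|\le3\sigma\sqrt{D/n}=G-\varepsilon$. Clipping thus multiplies each projected honest message by a factor of at least
$$\frac G{\|h\|+G-\varepsilon}\ge\frac\varepsilon{\|h\|}.$$

Let $e\in V$ be a unit vector orthogonal to $V'$. Since $\operatorname{tr}M\le KG^2$, we have $e^\top Me\le2KG^2/D$. Keeping only the honest terms of $M$ and applying Jensen's inequality gives
$$e^\top Me\ge\frac{\varepsilon^2}{\|h\|^2}\langle e,h+\bar\xi\rangle^2 .$$
Hence the component of $h$ discarded in this iteration has norm at most
$$\frac{\|h\|}\varepsilon\,G\sqrt{\frac{2K}D}+\|\bar\xi\|\le\|h\|\left(\sqrt{\frac{2K}D}+\frac{3\sigma}\varepsilon\sqrt{\frac{2K}n}+\frac{2\sigma}\varepsilon\sqrt{\frac{r+\ell}{nm}}\right).$$

The discarded components are mutually orthogonal. There are at most $\ell$ iterations, and the values of $1/D$ sum to at most $2/(400K)$. The final space therefore satisfies
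$$\frac{\operatorname{dist}(h,V)^2}{\|h\|^2}\le\frac{12}{400}+O\Big(\frac{\ell\sigma^2(N+r+\ell)}{nm\varepsilon^2}\Big)\le\frac1{16}.$$

Its dimension is at most $400K+\ell$, and $n\ge C\ell K\sigma^2/\varepsilon^2$. So the trusted batch $v$ has $\|P_V(v-h)\|\le\varepsilon/4$. Thus $\|P_Vv-h\|\le\|h\|/2$, and the returned unit vector $z$ has $\langle h,z\rangle\ge\|h\|/2$.

A round takes $O(\ell n)$ steps, and Lemma 2 completes the proof. ∎

### A.4 Proof of Theorem 3

Initially $m^2/(2r)\le k\le m$. In Step 2, one of the subsets consists of the messages of the first $k$ honest workers. Its mean is an average of $n_s=kn$ gradients drawn after $\mathcal G$ was fixed. Moreover,
$$nn_s=kn^2\ge\tfrac12C^2\ell^6\,r\,\sigma^4/\varepsilon^4 .$$
This gives the third hypothesis of Lemma 3. The other two follow from the choice of $n$ and from $m\le r$. So $\mathcal L$ initially contains a vector $z$ with $\langle h,z\rangle\ge\varepsilon/2$.

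Now consider an iteration of Step 3, after $k$ has been halved. The current list has at most $N^{2k}$ elements and is fixed before the new collection. Let $v$ be the mean of the new messages of the first $k$ honest workers. Apply Lemma 1 with $t=3k\ell$ and take a union bound over the list. Except with probability $N^{2k}e^{-3k\ell}\le e^{-\ell}$,
$$\max_{z\in\mathcal L}|\langle v-h,z\rangle|\le3\sigma\sqrt{\frac{3k\ell}{kn}}\le\frac\varepsilon{8\ell}.$$
The element marked by this $v$ survives, so $\max_{z\in\mathcal L}\langle h,z\rangle$ decreases by at most $\varepsilon/(4\ell)$. The new list has at most $N^k$ elements.

After at most $\ell$ iterations, the list has at most $N$ elements, one of which has $\langle h,z\rangle\ge\varepsilon/4$. A round takes $O(\ell n)$ steps, so Lemma 2 gives the time bound. All enumerations have size $N^{O(1+m^2/r)}$. ∎

### A.5 The hard instance and the proof of Theorem 4

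Fix two smooth scalar functions:

- $\Psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, with $0\le\Psi'\le4$.
- $\phi$ is the identity on $[0,5]$ and constant on $[6,\infty)$, with $0\le\phi'\le1$.

For $z\in\mathbb R^r$, put $\rho(z)=\phi(\|z\|)z/\|z\|$, with $\rho(0)=0$. This map is 1-Lipschitz and has norm at most 6. Its Jacobian is Lipschitz with an absolute constant.

Let $u_1,\dots,u_T$ be independent uniform unit vectors in $\mathbb R^r$. For $x=(x_1,\dots,x_T)\in(\mathbb R^r)^T$, put $y_0=1$ and $y_t=\langle u_t,\rho(x_t)\rangle$, and define
$$F_0(x)=\sum_{t=1}^T\Big[-\Psi(y_{t-1})(y_t+6)+25(\|x_t\|-4)_+^2\Big].$$
We say that $x$ *hits* $t$ if $y_t>\frac12$.

**Lemma 4.** The gradient of $F_0$ is $L_0$-Lipschitz for an absolute constant $L_0$, and $F_0(0)-\inf F_0\le12T$. If $x$ does not hit $T$, then $\|\nabla F_0(x)\|>\frac12$.

*Proof.* Each summand involves at most two consecutive blocks and has an $O(1)$-Lipschitz gradient. Also $F_0(0)\le0$ and $F_0\ge-12T$.

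For the last claim, let $t$ be the first index with $y_t<1$. Let $J$ be the Jacobian of $\rho$ at $x_t$. Then
$$\nabla_{x_t}F_0=-aJ^\top u_t+50(\|x_t\|-4)_+\frac{x_t}{\|x_t\|},$$
where $a=1+\Psi'(y_t)(y_{t+1}+6)\in[1,49]$, with $a=1$ if $t=T$. There are three cases.

- If $\|x_t\|\ge5$, the norm is at least $50-49=1$.
- If $\|x_t\|\le4$, then $J=I$ and the norm is $a\ge1$.
- Otherwise $J=I$ and $\langle u_t,x_t\rangle<1$, so the cosine between $u_t$ and $x_t$ is below $\frac14$. The norm is at least the distance from $au_t$ to the ray through $x_t$, which is at least $\sqrt{15}/4$. ∎

**The oracle.** A *sample of $u_t$* is a draw from $\mathcal N(u_t,s^2I)$. Let $p\in\{0,\dots,T\}$ be the largest index that $x$ hits. Both $\Psi(y_t)$ and $\Psi'(y_t)$ vanish for $t>p$. So, for $p<T$,
$$\nabla F_0(x)=B+Au_{p+1},$$
where the vector $B$ and the $rT\times r$ matrix $A$ depend only on $x$ and $u_1,\dots,u_p$. Moreover $\|A\|\le4\cdot6+1=25$.

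The oracle returns this expression with $u_{p+1}$ replaced by a fresh sample. If $p=T$, it returns the exact gradient. Its noise is centered Gaussian, with covariance of rank at most $r$ and norm at most $(25s)^2$.

**Scaling.** Set
$$F(x)=\frac{4L_0\varepsilon^2}LF_0\Big(\frac{Lx}{2L_0\varepsilon}\Big),\qquad T=\Big\lfloor\frac{L\Delta}{48L_0\varepsilon^2}\Big\rfloor\ge2,\qquad s=\frac\sigma{50\varepsilon},$$
and multiply oracle answers by $2\varepsilon$. This instance satisfies the conditions of Section 3, and $Ts^2=\Theta(\mathcal T)$. We continue in the coordinates of $F_0$. By Lemma 4, a correct output must hit $T$.

**Capped oracles.** The oracle *capped at $j$* uses the same formula, with $p$ taken to be the largest hit index in $\{0,\dots,j\}$. It can be evaluated from $u_1,\dots,u_j$ and at most one sample of $u_{j+1}$. It agrees with the true oracle at every point that hits no index above $j$.

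**Lemma 5.** Suppose $x$ is computed from $q\le rs^2/576$ samples of $u_t$ and from randomness independent of $u_t$ and these samples. Then $x$ hits $t$ with probability at most $e^{-r/1152}$.

*Proof.* If the samples are replaced by $\mathcal N(0,s^2I)$ noise, then $x$ is independent of $u_t$. Since $\|\rho\|\le6$, the spherical cap bound gives a hit probability of at most $e^{-r/288}$. The likelihood ratio of the true law to this law has second moment $e^{q/s^2}$. By Cauchy–Schwarz, the true probability is at most $\exp(q/(2s^2)-r/576)$. ∎

*Proof of Theorem 4.* Let $\tau=\lfloor rs^2/(576(m+1))\rfloor$, and divide time into $T$ phases of $\tau+1$ steps. Consider the run in which all queries in phase $t$ are answered by the oracle capped at $t-1$. Treat the server's output as its next query.

A query in the first $t$ phases depends on at most $(m+1)\tau$ samples of $u_t$. There are polynomially many queries. So, by Lemma 5, with probability $1-o(1)$ no query in the first $t$ phases hits $t$, for any $t$.

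On this event the capped and true runs coincide, and no output made in fewer than $T(\tau+1)$ steps is correct. Averaging over the $u_t$ gives a fixed hard instance. Finally, $T(\tau+1)=\Omega(r\mathcal T/(m+1))$. ∎

### A.6 Proof of Theorem 5

Suppose a polynomial-time protocol succeeds in the stated time. We describe an attack under which the protocol must quickly find some $u_t$. We then simulate that part of the run from a planted clique instance.

**Step 1: Parameters.** Fix $\zeta>0$ with
$$4\zeta<\min\Big\{\delta,\ \tfrac12,\ \tfrac{1+\beta}2-\alpha,\ \beta-\alpha\Big\}.$$
Let $b\ge1$ be the least power of two with $b\ge mr^{2\zeta}/\sqrt N$. For large $r$ we have $b\le m$. Set
$$K=\lfloor N/m\rfloor,\quad m'=b\lceil m/b\rceil,\quad k=\lfloor r^{1/2-\zeta}\rfloor,\quad k'=\lfloor r^{-\zeta}\sqrt N\rfloor,$$
$$\gamma=1/\ln r,\qquad\lambda=\gamma^2k/b,\qquad\tau=\lfloor\lambda s^2/2\rfloor .$$
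For large $r$,
$$r^{-4\zeta}\min\{\sqrt r,\sqrt{rN}/m\}\le\lambda\le\sqrt r .$$
Hence $\tau\to\infty$, and the protocol finishes in $o(T\tau)$ steps.

**Step 2: Random patterns.** Place $k'$ ones uniformly at random in an $m'\times K$ array of zeros. Split each column into blocks of $b$ consecutive entries. Multiply each block by the $b\times b$ Sylvester–Hadamard matrix $H$, whose entries are $\pm1$. Call the resulting array $(c_{ij})$ a *pattern*. It is *good* if every row contains an entry equal to 1.

We claim that a pattern is good except with probability $e^{-\Omega(r^\zeta)}$. First suppose the ones are placed independently, each with probability $\pi=k'/(m'K)$. Our parameters give
$$\pi b=o(1),\qquad\pi bK\ge r^\zeta/4 .$$
Every row of $H$ has at least $b/2$ positive entries. Considering blocks that contain exactly one 1 gives
$$\Pr[c_{ij}=1]\ge\tfrac b2\,\pi(1-\pi)^{b-1}\ge\pi b/4 .$$
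These events are independent over $j$, so some row fails with probability at most $m'e^{-r^\zeta/16}$.

The number of ones equals its mode $k'$ with probability at least $1/(m'K+1)$. Conditioning on that event proves the claim.

**Step 3: The attack.** The attack proceeds in stages. A stage begins when the queries of a time step have been chosen but not yet answered. Stage 1 begins in step 1. Stage $t+1$ begins at the earlier of:

- the first step after the start of stage $t$ in which an honest worker's pending query hits $t$;
- $\tau$ steps after the start of stage $t$.

The adversary is silent from stage $T$ on.

At the start of stage $t<T$, the adversary draws a fresh pattern. All these patterns are good with probability $1-o(1)$, and the attack may behave arbitrarily otherwise. It assigns honest worker $i\le m$ to the first position $(i,j)$ with $c_{ij}=1$. It fills the other $K-1$ positions of row $i$ with clones of that worker's current state, including the pending query.

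Each clone runs the honest program with its own fresh coins. Its queries are answered by the oracle capped at $t-1$, with one change: in position $(i,j)$, samples of $u_t$ are replaced by draws from $\mathcal N(c_{ij}u_t,s^2I)$. Sessions are held in lexicographic order of position. There are $mK\le N$ sessions per step.

**Step 4: Most stages end with a hit.** Define a *reference run* under the same attack. In stage $t<T$, its honest workers use the oracle capped at $t-1$, and its server uses the oracle capped at $t$. Treat the output as a server query.

Before stage $t$ begins, the reference run depends on $u_t$ only through the at most $\tau$ samples given to the server in stage $t-1$. For large $r$ we have $\tau\le rs^2/576$. By Lemma 5 and a union bound, the following holds with probability $1-o(1)$: for every $t$, no query chosen by the server or an honest worker before stage $t$ hits $t$.

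On this event the caps on these machines never change an answer. Indeed, a server query answered in stage $t$ hits nothing above $t$. An honest worker's query answered in stage $t$ hits nothing above $t-1$, since hitting $t$ would have ended the stage before the answer. So the reference run and the true run coincide.

With probability $1-o(1)$, the output therefore hits $T$. Stage $T$ must then have begun within $o(T\tau)$ steps, so only an $o(1)$ fraction of stages $1,\dots,T-1$ last the full $\tau$ steps. Consequently:

> $(\ast)$ For uniformly random $t\in\{1,\dots,T-1\}$, stage $t$ of the reference run ends with an honest query that hits $t$, with probability $1-o(1)$.

**Step 5: From bits to samples.** Take an instance of Assumption 2 with $R=m'K+1$ rows, $r$ columns and planted size $(k'+1)\times k$. Here $R=\Theta(N)$, $k'+1=o(\sqrt R)$ and $k=o(\sqrt r)$. Suppose for now that the alternative holds, and let $S$ be the set of planted columns.

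*Gaussianization.* Let $\varphi$ be the standard normal density. Let $\varphi_1$ be the density of $\mathcal N(\gamma,1)$ conditioned on being at most $(\ln r)/3$. On that range $\varphi(z-\gamma)/\varphi(z)\le e^{1/3}$, so $\varphi_1\le2\varphi$ for large $r$. Replace each 1 by a draw from $\varphi_1$ and each 0 by a draw from $2\varphi-\varphi_1$.

A fair bit becomes exactly $\mathcal N(0,1)$. The planted entries become $\mathcal N(\gamma,1)$, up to a total variation error of $e^{-\Omega(\ln^2r)}$ over the whole matrix, which we neglect.

*Rotation.* Apply one Haar-random orthogonal matrix $O$ to all rows. The vector $u=O\mathbf 1_S/\sqrt k$ is uniform on the sphere. Given $u$ and the set of planted rows, the rows are independent. Planted rows have law $\mathcal N(\gamma\sqrt k\,u,I)$, and the others have law $\mathcal N(0,I)$.

*Mixing.* Reserve one row for the server, and suppose it is a uniformly random planted row. Arrange the other rows at random in an $m'\times K$ array of vectors. Apply the orthogonal matrix $H/\sqrt b$ to each block. Conditionally on $u$ and the planted positions, this gives independent vectors
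$$X_{ij}\sim\mathcal N(c_{ij}\sqrt\lambda\,u,\ I),$$
where $(c_{ij})$ is a random pattern as in Step 2.

*Splitting.* Since $\tau\le\lambda s^2$, scaling $X_{ij}$ and adding independent Gaussian noise gives $X'\sim\mathcal N(c_{ij}\sqrt\tau\,u/s,I)$. Draw independent standard Gaussian vectors $Z_1,\dots,Z_\tau$, with mean $\bar Z$. The vectors
$$s\big(X'/\sqrt\tau+Z_a-\bar Z\big),\qquad a=1,\dots,\tau,$$
are then independent draws from $\mathcal N(c_{ij}u,s^2I)$. Since $2\tau\le\gamma^2ks^2$, the same procedure turns the server's row into $2\tau$ samples of $u$.

None of these operations requires knowledge of $u$ or the pattern.

**Step 6: Simulation.** Choose $t$ as in $(\ast)$, and let $u$ play the role of $u_t$. Draw $u_1,\dots,u_{t-1}$ and the earlier patterns. Simulate the reference run up to the start of stage $t$, taking the server's samples of $u_t$ from Step 5.

Then put a copy of honest worker $i$ in every position $(i,j)$, and simulate $\tau$ more steps with all oracles capped at $t-1$. Position $(i,j)$ uses the draws made from $X_{ij}$, and the server uses its remaining samples. Record all queries, including those pending at the end.

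The simulation does not know which positions are honest, and it does not need to. The honest worker of row $i$ behaves exactly like a clone whose coefficient is 1. So, up to an event of probability $o(1)$, the simulation can be coupled to agree with the reference run through the first query of the server or an honest worker that hits $t$. By $(\ast)$, with probability $1-o(1)$ some recorded query $x$ has
$$\langle u,\rho(x_t)\rangle>\tfrac12 .$$

**Step 7: The test.** For such a query, put $z=O^\top\rho(x_t)$. Then $\|z\|\le6$ and $\sum_{j\in S}z_j>\sqrt k/2$. Let
$$W=\{j:z_j\ge1/(4\sqrt k)\}.$$
The norm bound gives $|W|\le576k$. The coordinates in $S\setminus W$ contribute at most $\sqrt k/4$ to the sum, so
$$\sqrt k/4\le\sum_{j\in S\cap W}z_j\le6\sqrt{|S\cap W|}.$$
Thus $|S\cap W|\ge k/576$.

Let $q=\lceil3\log_2R\rceil$, and draw $q$ columns independently and uniformly from $W$. They are distinct and all lie in $S$ with probability at least $\frac12\,576^{-2q}$, which is inverse polynomial in $r$. Among $r\cdot576^{2q}$ repetitions, this happens at least once with probability $1-o(1)$.

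The final test runs Steps 5 and 6 for every choice of the server's row and every $t<T$, cutting each simulation off at its polynomial operation bound. It applies the column sampling to every recorded query with nonempty $W$. It accepts if, for some sampled set of $q$ distinct columns, at least $q$ rows of the original matrix are all ones on those columns.

This test runs in polynomial time. Under the alternative it accepts with probability $1-o(1)$, because it includes the random choices analyzed above and there are $k'+1\ge q$ planted rows. Under the null, since $R\ge r$ for large $r$, a $q\times q$ all-ones submatrix exists with probability at most
$$(Rr)^q\,2^{-q^2}\le R^{-q}=o(1).$$
Both error probabilities tend to zero, contradicting Assumption 2. ∎
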